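\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{Question}{Question}
\newtheorem*{Notation}{Notation}
\newtheorem*{Assumptions}{Assumptions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\End}{End}

\title{Kernel Learning with Small Ridge Recovers the Features\\ from Every Invertible Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
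\maketitle

\begin{abstract}
The kernel learning problem fits an output $Y$ by $f(UX)$, where $f$ is obtained by kernel ridge regression and the square matrix $U$ is optimized without any penalty or rank constraint. Existing proofs that $U$ discards the irrelevant variables require these to be independent of the relevant ones, and treat either global minimizers or Gaussian noise.

We prove feature recovery without these restrictions, for Sobolev kernels and small ridge parameter $\lambda$. Let $X$ have any density bounded above and below on an ellipsoid, and let $Y$ follow any smooth multi-index model. As $\lambda\to0$, every stationary point whose objective is within $O(\lambda)$ of the Bayes risk tends to zero on the irrelevant directions, and stays uniformly nondegenerate on the relevant ones. Hence the gradient flow from any invertible matrix finds the central mean subspace, to any prescribed accuracy, together with its dimension. The same holds for single-index models on every smooth positively curved convex body. The proof uses o-minimality to reduce to an optimal interpolation problem which does not involve the density, and then establishes a rigidity theorem for that problem.
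\end{abstract}

\section{Introduction}

\subsection{Kernel learning problem}

Let $(X,Y)$ be a random pair in $V\times\R$, where $V=\R^d$ and $\E[Y^2]<\infty$, and let $\cH$ be a reproducing kernel Hilbert space (RKHS) of real functions on $V$. Li and Ruan \cite{LR} study the functionals
\[
I(f,U,\lambda)=\frac12\E[|Y-f(UX)|^2]+\frac\lambda2\norm f_\cH^2,\qquad J(U,\lambda)=\min_{f\in\cH}I(f,U,\lambda),
\]
for $U\in\End(V)$ and $\lambda>0$. They call the local minimizers of $J$ \emph{vacua}. We write $f_U$ for the minimizing function.

A principal motivation is the \emph{multi-index model}
\[
\E[Y|X]=g(PX),\qquad P:V\to\R^r\text{ linear and surjective},\qquad W=\ker P .
\]
Here $g$, $P$ and $r$ are unknown. One hopes that optimizing $U$ will suppress $W$ and nothing else, so that $UX$ is the correct low dimensional representation of the data.

There are two obstacles. First, $J$ is not convex and has uninformative stationary points, such as $U=0$. A theorem on global minimizers therefore says little about the outcome of training. Second, the known reason for suppressing $W$ is an averaging argument, which needs the $W$-component of $X$ to be independent of the relevant component \cite{CLLR}, \cite[Section 5.1]{LR}. The purpose of this paper is to overcome both obstacles when $\lambda$ is small.

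\subsection{Variable selection under dependence}

Without independence, an irrelevant variable can be a cheap substitute for a complicated function of the relevant ones. The following examples show the limits that this puts on any general theorem. In both, $\cH$ is a Sobolev space as in (A1) below, the coordinates on $\R^2$ are $(u,w)$, and $W=\R e_2$.

\begin{eg}\label{eg:fixed}
(Fixed ridge) Let $X$ have density $\frac14(1+\frac12w\sin(\pi Nu))$ on $(-1,1)^2$, where $N$ is a positive integer, and let $Y=\sin(\pi Nu)$. Both marginals are uniform, and $\E[Y|w]=w/4$. So the projection to the irrelevant variable has $J=\frac14-c$, where $c=c(\lambda)>0$ does not depend on $N$. If instead $|Ue_2|\le\epsilon$, then
\[
J(U,\lambda)=\frac14-\frac12\E[Yf_U(UX)]=\frac14-\frac14\int_{-1}^1\sin(\pi Nu)f_U(uUe_1)\,du+O_\lambda(\epsilon).
\]
The integral tends to zero uniformly in $U$ as $N\to\infty$: integrate by parts if $|Ue_1|\le\sqrt N$, and use the trace theorem otherwise. Thus for any fixed $\lambda$ and all large $N$, every global minimizer keeps the irrelevant variable. The ridge must be small in terms of the data distribution.
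\end{eg}

\begin{eg}\label{eg:support}
(Shape of the support) Let $X$ be uniform on the union of $(\delta,1)\times(\frac12,1)$ and its reflection through the origin, and let $Y=u+\operatorname{sign}u$. On the support, $Y$ agrees with a smooth function of $(u,w)$ which does not depend on $\delta$. Thus $\min_UJ\le C\lambda$ uniformly for small $\delta$. By the first part of the proof of Lemma \ref{lem:apriori}, global minimizers subconverge as $\lambda\to0$ to some $U$ with $|U|\le C$ and $Y=f(UX)$, where $f$ is $C$-Lipschitz. Comparing the two points $\pm(\delta,\frac12)$ gives $1\le C'(\delta+|Ue_2|)$. For small $\delta$, the irrelevant variable survives even in the limit $\lambda\to0$. Some hypothesis on the support is therefore needed.
\end{eg}

\subsection{Overview of this paper}

We address two questions. The first is left open in \cite[Section 7.2]{LR}, and the second is the multi-index case of the dynamical problem posed in \cite{LR,LRflow}.

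\begin{Question}
As $\lambda\to0$, do the vacua stay bounded, and in which directions do they degenerate?
\end{Question}

\begin{Question}
Does the gradient flow of $J$ discard all the irrelevant directions and keep all the relevant ones, when the covariates are dependent and not Gaussian?
\end{Question}

\begin{Assumptions}
The following hold throughout.
\begin{itemize}
\item[(A1)] $\cH$ is the Sobolev (Mat\'ern) RKHS of order $s=\gamma+d/2$, where $\gamma>1$ is rational; see Section \ref{sect:RKHS}.
\item[(A2)] $X$ has a measurable density $p$ which vanishes outside a bounded open convex set $\Omega$, and both $p$ and $1/p$ are bounded on $\Omega$. We have $\E[Y|X]=g(PX)$, where $1\le r<d$ and $g\in C^m(\R^r)$ for an integer $m\ge s+2$. The model is minimal: no $a\ne0$ satisfies $\partial_ag\equiv0$ on $P\Omega$.
\item[(A3)] One of the following holds.
\begin{itemize}
\item[(a)] $\partial\Omega$ is smooth with positive principal curvatures, and some affine projection of $V$ along $W$ maps $\Omega$ into itself.
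\item[(b)] $\Omega$ is a product with respect to some splitting $V=W'\oplus W$.
\end{itemize}
\end{itemize}
\end{Assumptions}

Minimality is a normalization, which says that $W^\perp$ is the \emph{central mean subspace}. Condition (a) holds for \emph{every} $W$ if $\Omega$ is an ellipsoid. If $r=1$, it holds for \emph{every} smooth positively curved $\Omega$: project to the chord joining the two points where $P$ is extremal. Condition (b) includes the selection of coordinates on a box. In neither case is $p$ required to have any symmetry, product structure or continuity.

We measure the objective by the \emph{energy}
\begin{equation}\label{eqn:energy}
\begin{split}
\cE(U,\lambda)&=\lambda^{-1}\big(2J(U,\lambda)-\E[\operatorname{Var}(Y|X)]\big)\\
&=\min_{f\in\cH}\ \norm f_\cH^2+\lambda^{-1}\E[|g(PX)-f(UX)|^2].
\end{split}
\end{equation}
For a fixed invertible $U_0$ some $f\in\cH$ fits $g(PX)$ exactly, so $\cE(U_0,\lambda)$ is bounded independently of $\lambda$. The next theorem thus applies to all global minimizers, and to all stationary points which can be reached from $U_0$ by a descent method.

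\begin{thm}\label{thm:main}
(Stationary points) For every $M>0$ there is $C>0$ with the following property. Given $\epsilon>0$, there is $\lambda_0>0$ such that for $0<\lambda<\lambda_0$, every stationary point $U$ of $J(\cdot,\lambda)$ with $\cE(U,\lambda)\le M$ satisfies
\begin{equation}\label{eqn:recovery}
|Ux|\le\epsilon|x|\quad\text{for }x\in W,\qquad C^{-1}|x|\le|Ux|\le C|x|\quad\text{for }x\in W^\perp.
\end{equation}
\end{thm}

Since $C$ does not depend on $\epsilon$, the matrix $U$ has $r$ singular values of order one and $d-r$ singular values at most $\epsilon$. Its top $r$ right singular vectors span a subspace at distance $O(\epsilon)$ from $W^\perp$.

\begin{thm}\label{thm:flow}
(Gradient flow) For every invertible $U_0$ there is $C>0$ with the following property. Given $\epsilon>0$, there is $\lambda_0>0$ such that for each $0<\lambda<\lambda_0$:
\begin{enumerate}
\item The solution of $\dot U=-\nabla J(U,\lambda)$ with $U(0)=U_0$ exists for all $t\ge0$, and satisfies \eqref{eqn:recovery} for all large $t$.
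\item Almost surely, for all large $N$, the same is true of the gradient flow of the empirical objective $J_N$ formed from $N$ independent samples.
\end{enumerate}
\end{thm}

\begin{rmk}
Suppose $X$ has an arbitrary positive continuous density on all of $\R^d$, and $g\in C^m$ is minimal on $\R^r$. Then $(X,Y)$ conditioned on $|X|\le R$ satisfies (A2) and (A3) for all large $R$, because the subspaces $\{a:\partial_ag\equiv0\text{ on }P\{|x|<R\}\}$ decrease to zero. So the theorems apply to any such distribution, once the samples outside a large ball are discarded.
\end{rmk}

The proof follows a sequence of stationary points with $\lambda\to0$. Their singular values may tend to zero at many different rates, which interact with $\lambda$, and this is the main difficulty. The paper is organized as follows.

\begin{enumerate}
\item Section \ref{sect:stationary} proves the bounds on $W^\perp$, and puts the sequence in a \emph{normal form}, which separates the collapsing directions from the surviving ones. It remains to show that no direction of $W$ survives.

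\item Section \ref{sect:selfsimilar} proves that the energy is asymptotically \emph{self-similar}: rescaling $\lambda$ can be compensated by rescaling the collapsing directions. At a stationary point, this forces the residual term in \eqref{eqn:energy} to tend to zero.

\item Section \ref{sect:limit} shows that the minimizing functions converge strongly to the solution of an \emph{optimal interpolation problem}, in which the density no longer appears.

\item Section \ref{sect:rigidity} proves a \emph{rigidity theorem}: this interpolation problem cannot be stationary if an irrelevant direction survives. Only this step uses (A3).

\item Section \ref{sect:proofs} deduces the two theorems and discusses their scope.
\end{enumerate}

\subsection{Related Work}

Fukumizu, Bach and Jordan \cite{FBJ} proved subspace recovery for a kernel criterion when the dimension is given. For the unconstrained problem, Chen, Li, Liu and Ruan \cite{CLLR} showed that global minimizers have kernel exactly $W$ for small $\lambda$, and that empirical minimizers have the correct rank. They assume that the relevant and irrelevant components are independent, up to a linear change of coordinates. Li and Ruan \cite{LRflow} showed that a canonical gradient flow decreases the weight of independent Gaussian noise. For diagonal $U$, Ruan, Liu and Jordan \cite{RLJ} showed that predictive stationary points remove independent Gaussian noise, and that $\ell_1$-type kernels keep independent variables which have main effects. Huang et al.\ \cite{Huang} proved risk bounds for global minimizers under a dimension constraint, and convergence of alternating algorithms to critical points. Compared with these works, we identify the features at the stationary points that training reaches, without independence. Our conclusion on $W$ is asymptotic in $\lambda$, whereas those of \cite{CLLR,RLJ} are exact.

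Bietti, Bruna and Pillaud-Vivien \cite{BBP} proved global convergence of a related two-timescale flow on a Grassmannian, for Gaussian inputs. Some non-Gaussian single-index models are treated in \cite{BPZ}. A different approach reads the subspace from the average gradient outer product of a fitted kernel predictor \cite{RBPB,ZDDF}. The results of \cite{BBP,BPZ,ZDDF} are quantitative in high dimension, while ours are qualitative in fixed dimension.

Several ideas in the proof have precedents. Controlling one term of an energy through the dependence on its coefficient recalls Struwe's monotonicity trick \cite{Struwe}. That trick gives information for most values of the parameter, and we need o-minimality \cite{DM,CM} to treat all values. The appearance of Taylor coefficients when a kernel is flattened is familiar from the flat limit of kernel matrices \cite{BU}. Section \ref{sect:rigidity} uses domain variations in the manner of Hadamard and Rellich, and an elementary subelliptic estimate in the spirit of \cite{Hor67}.

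\section{Stationary points of bounded energy}\label{sect:stationary}

\subsection{The Sobolev RKHS}\label{sect:RKHS}

With the convention $\hat f(\omega)=\int f(x)e^{-2\pi i\langle x,\omega\rangle}dx$, the norm is
\[
\norm f_\cH^2=\int\frac{|\hat f|^2}{k_V}\,d\omega,\qquad k_V(\omega)=c\,(1+|2\pi\omega|^2)^{-s},\qquad\int k_V=1.
\]
The kernel $K$ is the Fourier transform of $k_V$. It is a multiple of $|x|^\gamma\mathsf K_\gamma(|x|)$, where $\mathsf K_\gamma$ is the modified Bessel function. Since $\gamma>1$, the kernel is $C^2$, and $\cH$ embeds in $C^{1,a}(V)$ for some $a>0$. In particular, weak convergence in $\cH$ implies convergence in $C^1_{loc}$.

For $A\in GL(V)$ we introduce the equivalent Hilbert norm
\begin{equation}\label{eqn:normA}
\norm f_A^2=\norm{f\circ A^{-1}}_\cH^2=|\det A|\int\frac{|\hat f(\omega)|^2}{k_V(A^{-T}\omega)}\,d\omega .
\end{equation}
All $A$-derivatives of the weight are $O(1/k_V)$, locally uniformly in $A$. So \eqref{eqn:normA} is a smooth family of bounded quadratic forms on $\cH$.

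For $B\in\End(V)$ and compactly supported $\phi\in L^2(V)$, put
\[
Q_B(\phi)=\iint\phi(x)\phi(x')K(B(x-x'))\,dx\,dx'=\int|\hat\phi(B^T\omega)|^2k_V(\omega)\,d\omega.
\]
The reproducing property gives
\begin{equation}\label{eqn:dualnorm}
Q_{AB}(\phi)^{1/2}=\sup_{\norm f_A\le1}\int\phi\cdot(f\circ B).
\end{equation}
Hence $Q_{AB}$ and $Q_B$ are comparable for $A$ in a compact subset of $GL(V)$, and
\begin{equation}\label{eqn:Qcompare}
Q_{AB}(\phi)=\big(1+O(|A-\Id|)\big)Q_B(\phi)\qquad\text{as }A\to\Id.
\end{equation}
Both statements are uniform in $B$ and $\phi$.

\subsection{First variation}

\begin{Def}
A function $f\in\cH$ is \emph{balanced} for $A$ if $A$ is a critical point of $A'\mapsto\norm f_{A'}^2$.
\end{Def}

\begin{lem}\label{lem:variation}
The function $J(\cdot,\lambda)$ is $C^2$ on $\End(V)$, and
\begin{equation}\label{eqn:gradient}
\nabla J(U,\lambda)=-\E\big[(Y-f_U(UX))\,\nabla f_U(UX)\otimes X\big].
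\end{equation}
If $U$ is stationary, then $f_U$ is balanced for $\Id$.
\end{lem}

\begin{proof}
Let $T_U$ be the integral operator on $L^2(p)$ with kernel $K(U(x-x'))$. Solving the ridge regression gives $\cE=(g\circ P,(\lambda+T_U)^{-1}g\circ P)_{L^2(p)}$, which is $C^2$ in $U$. Now differentiate the inequalities
\[
J(U',\lambda)\le I(f_U,U',\lambda),\qquad J(AU,\lambda)\le J(U,\lambda)+\frac\lambda2\big(\norm{f_U}_A^2-\norm{f_U}_\cH^2\big)
\]
at $U'=U$ and $A=\Id$, where they are equalities. The second inequality comes from the test function $f_U\circ A^{-1}$.
\end{proof}

\subsection{A priori estimates}

The energy bound alone keeps $U$ bounded, and prevents the loss of a relevant direction.

\begin{lem}\label{lem:apriori}
Given $M$, there are $C$ and $\lambda_1>0$ such that if $\lambda<\lambda_1$ and $\cE(U,\lambda)\le M$, then
\begin{equation}\label{eqn:apriori}
|U|\le C,\qquad|Px|\le C(|Ux|+\varepsilon|x|)\quad\text{for all }x\in V,
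\end{equation}
where $\varepsilon^2=\E[|g(PX)-f_U(UX)|^2]\le M\lambda$.
\end{lem}

\begin{proof}
Let $X'$ be an independent copy of $X$. Bounding the operator norm of $T_U$ by its Hilbert--Schmidt norm, as in \cite[Section 6.1]{LR}, we get
\[
\E[f_U(UX)^2]\le M\,\E[K(U(X-X'))^2]^{1/2}.
\]
The right side tends to zero as $|U|\to\infty$, because $K$ decays and the one dimensional marginals of $X-X'$ have uniformly bounded densities. For small $\lambda$ the left side is at least $\frac12\E[g(PX)^2]>0$. This bounds $U$.

By minimality, the linear map $a\mapsto(\partial_ag)\circ P$ from $\R^r$ to the functions on $\Omega$ is injective. So there are finitely many $\psi_i\in C_c^\infty(\Omega)$ such that $|Px|\le\max_i|\int\psi_i\,\partial_x(g\circ P)|$, where $\partial_x$ is the derivative along the constant vector $x$. Write $g\circ P=f_U\circ U+(g\circ P-f_U\circ U)$. The first term contributes at most $C|Ux|$, since $\nabla f_U$ is bounded. The second contributes at most $C\varepsilon|x|$, after an integration by parts.
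\end{proof}

\subsection{Normal form}\label{sect:normal}

From here to the end of Section \ref{sect:rigidity}, we fix a sequence $\lambda_n\to0$ and stationary points $U_n$ with $\cE(U_n,\lambda_n)\le M$. We write $\varepsilon_n$ for the norms of their residuals, and pass to subsequences freely. Our aim is to prove $U_n|_W\to0$.

Stationarity and energy are unchanged by an affine change of coordinates on $X$. So we may assume that $P$ is the projection to the first $r$ coordinates $u$, that $0\in\Omega$, and that $x\mapsto(Px,0)$ maps $\Omega$ into itself. In case (b) we also take $W'=\R^r\times\{0\}$.

\begin{Notation}
Given $r\le l\le d$, put $k=d-l$ and write $x=(y,z)\in\R^l\times\R^k$, with $y=(u,v)\in\R^r\times\R^{l-r}$. For $\sigma\in\R_{\geq 0}^k$ let
\[
D_\sigma(y,z)=(y,\sigma_1z_1,\dots,\sigma_kz_k).
\]
\end{Notation}

\begin{lem}\label{lem:normal}
After passing to a subsequence and rotating the coordinates on $W$, there is an $l$ such that
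\[
U_n=A_nD_{\sigma_n}L_n,\qquad P=PL_n+\varepsilon_nC_n,
\]
where $A_n\to A\in GL(V)$, $L_n\to\Id$, $\sigma_n\to0$, and $C_n$ converges to some $C_\infty$. In particular $U_n|_W\to0$ if $l=r$.
\end{lem}

\begin{proof}
By \eqref{eqn:apriori}, the map $(U_nx,\varepsilon_nx)\mapsto Px$ is well defined and uniformly bounded. Thus $P=B_nU_n+\varepsilon_nC_n$ with bounded $B_n,C_n$. Put $P_n=B_nU_n$, so that $P_n\to P$.

Choose an orthonormal basis $b^n_{r+1},\dots,b^n_d$ of $\ker P_n$ whose images under $U_n$ are orthogonal, with non-increasing lengths. After a rotation of $W$, it converges to $e_{r+1},\dots,e_d$. For $i\le r$ choose $b_i^n\to e_i$ with $P_nb_i^n=Pe_i$. Define $L_n$ by $L_nb_i^n=e_i$. Then $L_n\to\Id$ and $P_n=PL_n$.

Choose $l\ge r$ so that $|U_nb_i^n|$ has a positive limit for $r<i\le l$, and tends to zero for $i>l$. The latter lengths are the entries of $\sigma_n$. Set $A_ne_i=U_nb_i^n$ for $i\le l$, and $A_ne_i=U_nb_i^n/|U_nb_i^n|$ for those $i>l$ with $U_nb_i^n\ne0$. Since $\ker U_n\subset\ker P_n$, exactly $\dim\ker U_n$ columns remain, and we take these to be an orthonormal basis of $(\operatorname{Im}U_n)^\perp$. This gives the factorization, with $A_n$ bounded.

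It remains to bound $A_n^{-1}$. The orthogonal projection of $A_nx$ to $\operatorname{Im}U_n$ has the form $U_nx'$ with $P_nx'=Px$. Hence $|Px|=|B_nU_nx'|\le C|A_nx|$. The last $d-r$ columns of $A_n$ are orthogonal with lengths bounded below, so the $W$-component of $x$ is also at most $C|A_nx|$.
\end{proof}

Thus $u$ is the relevant variable, $z$ consists of the irrelevant variables which collapse, and $v$ consists of those which survive. We must show that $v$ is absent.

\begin{Notation}
Let $p_n$ be the density of $L_nX$, supported in $\Omega_n=L_n\Omega$. Then $p_n\to p$ in $L^1$. Let $Z\subset\R^l$ be the image of $\Omega$ under $(y,z)\mapsto y$. Fix $G\in C_c^m(V)$ which equals $g\circ P$ on a large ball about the origin, so that $G\circ D_\sigma=G$ on $\Omega$ and $\Omega_n$ for all $\sigma\in[0,1]^k$. Put $D_n=D_{\sigma_n}$ and
\[
f_n=f_{U_n}\circ A_n,\qquad\ell_n(x)=\lambda_n^{-1/2}\big(g(Px+\varepsilon_nC_nL_n^{-1}x)-g(Px)\big),
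\]
\[
R_n=\lambda_n^{-1/2}(G-f_n\circ D_n)+\ell_n .
\]
\end{Notation}

Then $R_n(L_nX)=\lambda_n^{-1/2}(g(PX)-f_{U_n}(U_nX))$ is the normalized residual. By Lemma \ref{lem:variation}, $f_n$ is balanced for $A_n$. We may assume $f_n\rightharpoonup f$ in $\cH$ and $\varepsilon_n/\sqrt{\lambda_n}\to\beta$. Thus
\begin{equation}\label{eqn:beta}
\int p_nR_n^2\to\beta^2,\qquad\ell_n(x)\to\ell(x):=\beta\langle\nabla g(u),C_\infty x\rangle\quad\text{locally uniformly}.
\end{equation}
The term $\ell_n$ records a small tilt of the learned subspace. Stationarity makes it orthogonal to the residual in the limit.

\begin{lem}\label{lem:tilt}
We have $f(y,0)=g(u)$ on $Z$, and $\int p_nR_n\ell_n\to0$.
\end{lem}

\begin{proof}
The first claim follows from $\varepsilon_n\to0$ and locally uniform convergence. By convergence in $C^1_{loc}$, the functions $(\partial_if_n)\circ D_n-(\partial_ig)\circ P$ then tend to zero uniformly on $\Omega_n$, for $i\le r$. By \eqref{eqn:gradient}, $R_n$ is orthogonal in $L^2(p_n)$ to all the functions $x_j\,(\partial_if_n)\circ D_n$. The second claim now follows from \eqref{eqn:beta}.
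\end{proof}

\section{Self-similarity of the energy}\label{sect:selfsimilar}

Bounded energy does not imply $\beta=0$. For a multi-index $j$, the Taylor coefficient of $z^j$ in $f_n$ enters $R_n$ with the factor $\sigma_n^j/\sqrt{\lambda_n}$. If this factor is of order one, the residual competes with the norm, and the outcome depends on the moments of $p$. We exclude this at stationary points by moving $\sigma$ and $\lambda$ together.

For $\sigma\in[0,1]^k$ and $0<\lambda\le1$, define
\begin{equation}\label{eqn:En}
\cE_n(\sigma,\lambda)=\min_{\psi\in\cH}\ \norm\psi_{A_n}^2+\int p_n\,\big|\lambda^{-1/2}(G-\psi\circ D_\sigma)+\ell_n\big|^2 .
\end{equation}
Then $\cE_n(\sigma_n,\lambda_n)=\cE(U_n,\lambda_n)$, with minimizer $f_n$. We may assume that these numbers converge to some $\cE_\infty$. Put $\sigma'_{n,i}=\max(\sigma_{n,i},\lambda_n)$, and assume that the limits
\[
\alpha_i=\lim_{n\to\infty}\frac{\log\sigma'_{n,i}}{\log\sqrt{\lambda_n}}\in[0,2]
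\]
exist. We write $e^{t\alpha}\sigma$ for the vector with entries $e^{t\alpha_i}\sigma_i$.

\begin{thm}\label{thm:selfsimilar}
(Self-similarity) Along a subsequence, for every $t>0$,
\[
\liminf_{n\to\infty}\cE_n(e^{t\alpha}\sigma_n,e^{2t}\lambda_n)\ge\cE_\infty .
\]
\end{thm}

The proof works with the dual problem
\[
\cE_n(\sigma,\lambda)=\max_{\phi\in L^2(\Omega_n)}\Phi_n(\phi;\sigma,\lambda),
\]
\begin{equation}\label{eqn:dual}
\Phi_n(\phi;\sigma,\lambda)=2\int\phi\,(\lambda^{-1/2}G+\ell_n)-\int\frac{\phi^2}{p_n}-\lambda^{-1}Q_{A_nD_\sigma}(\phi).
\end{equation}
Indeed $\Phi_n\le\cE_n$ follows by completing squares and using \eqref{eqn:dualnorm}. By the Euler--Lagrange equation, equality holds when $\phi$ is $p_n$ times the optimal residual in \eqref{eqn:En}. The test function $\psi=G$ shows $\cE_n\le C$. At the maximizer the quadratic part of \eqref{eqn:dual} equals the maximum, so
\begin{equation}\label{eqn:dualbound}
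\int\phi^2/p_n+\lambda^{-1}Q_{A_nD_\sigma}(\phi)\le C.
\end{equation}
We shall restrict $\phi$ to a fixed finite dimensional space, on which the dependence on $(\sigma,\lambda)$ is tame.

\subsection{Discretization uniformly in the scale parameters}

Let $\eta$ be the product of $d$ copies of an even probability density in $C_c^\infty(\R)$. Let $\Pi_\delta$ be the orthogonal projection of $L^2(V)$ to the functions which, on each cube of the grid $\delta\mathbb Z^d$, are polynomials of degree less than $m$ in each variable.

\begin{lem}\label{lem:discrete}
For $0<\delta\le1$, all $\sigma\in(0,1]^k$ and all compactly supported $\phi\in L^2(V)$,
\[
Q_{D_\sigma}\big((1-\Pi_\delta)(\eta*\phi)\big)\le C_\eta\,\delta^{2m}\,Q_{D_\sigma}(\phi).
\]
The constant does not depend on $\sigma$.
\end{lem}

\begin{proof}
We start in one variable, and put $S\phi=(1-\Pi_\delta)(\eta*\phi)$. Polynomial approximation gives $\norm{(1-\Pi_\delta)\psi}_{L^2}\le C\delta^m\norm{\psi^{(m)}}_{L^2}$. By duality, $\norm{(1-\Pi_\delta)\psi}_{\dot H^{-m}}\le C\delta^m\norm\psi_{L^2}$. Since convolution with $\eta$ maps $H^{-m}$ to $H^m$,
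\[
\int|\widehat{S\phi}|^2\max(1,\omega^{-2m})\,d\omega\le C_\eta\delta^{2m}\int|\hat\phi|^2\min(1,\omega^{-2m})\,d\omega.
\]
For $a>0$ let $w_a(\omega)=a^{-1}(1+\omega^2/a^2)^{-m}$. The ratio
\[
\frac{w_a(\omega)}{w_a(1)}=\Big(\frac{a^2+1}{a^2+\omega^2}\Big)^m
\]
lies between $1$ and $\omega^{-2m}$. So with respect to the norm $(\int|\hat\phi|^2w_a)^{1/2}$, the operator $S$ has norm at most $C_\eta\delta^m$, uniformly in $a$. Convolution with $\eta$ has norm at most one.

In $d$ variables, $\phi\mapsto\Pi_\delta(\eta*\phi)$ is the tensor product of the one dimensional operators $\phi\mapsto\eta*\phi-S\phi$. Expanding this product proves the desired inequality for every form $\int|\hat\phi|^2\prod_iw_{a_i}(\omega_i)$, with a constant independent of $a_1,\dots,a_d$.

Finally, we have
\[
k_V(\omega)\asymp\int_1^\infty a^{-2\gamma-1}\prod_{i=1}^dw_a(\omega_i)\,da .
\]
For the lower bound on the integral, restrict to $a\ge\max(1,|\omega|)$. For the upper bound, the integrand is at most $a^{-2s-1}\min(1,(a/|\omega|)^{2m})$, and $m>s$. After rescaling the variables $\omega_i$, we see that $Q_{D_\sigma}$ is comparable, uniformly in $\sigma$, to a positive superposition of the forms just considered.
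\end{proof}

\subsection{Tameness of the finite dimensional problem}

We use two published results.

\begin{itemize}
\item The structure $\R_{\rm an,exp}$, generated by the real field, the restricted analytic functions and $\exp$, is o-minimal. In particular, a definable function of one variable is eventually $C^1$ and monotone, and a point in the closure of a definable set is the limit of a definable curve in that set. See \cite{DM}.
\item A function is \emph{constructible} if it is a finite sum of finite products of globally subanalytic functions and logarithms of positive globally subanalytic functions. Such functions are definable in $\R_{\rm an,exp}$. If $F(\sigma,x)$ is constructible, and is integrable in $x$ for every $\sigma$, then $\int F(\sigma,x)\,dx$ is constructible \cite[Theorem 1.3]{CM}.
\end{itemize}

\begin{lem}\label{lem:ominimal}
Let $F$ be a bounded, Lipschitz and definable function on $O=[0,\infty)^{k+1}$. Suppose the last coordinate $\tau_n$ of $\mathbf x_n\in O$ tends to infinity, and $\mathbf x_n/\tau_n\to\mathbf a$. If $t>0$ and $\mathbf x_n-t\mathbf a\in O$, then $F(\mathbf x_n-t\mathbf a)-F(\mathbf x_n)\to0$.
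\end{lem}

\begin{proof}
Otherwise, for some $c>0$, infinitely many $\mathbf x_n$ lie in the definable set
\[
\{\mathbf x\in O:\ \mathbf x-t\mathbf a\in O,\ |F(\mathbf x-t\mathbf a)-F(\mathbf x)|\ge c\}.
\]
Apply curve selection at $(\mathbf a,0)$ in the coordinates $(\mathbf x/\tau,1/\tau)$, where $\tau$ is the last coordinate of $\mathbf x$. We obtain a definable curve in this set, which we parametrize by $\tau$, so that $\mathbf x(\tau)=\tau\mathbf a+o(\tau)$. Each component of $\mathbf x'(\tau)$ is eventually monotone, so $\mathbf x'(\tau)\to\mathbf a$. Hence $\mathbf x(\tau)-t\mathbf a=\mathbf x(\tau-t)+o(1)$. The bounded definable function $F(\mathbf x(\tau))$ has a limit. Since $F$ is Lipschitz, $F(\mathbf x(\tau)-t\mathbf a)$ has the same limit, a contradiction.
\end{proof}

Let $\Phi$ be the functional \eqref{eqn:dual} with $(A_n,p_n,\ell_n)$ replaced by $(A,p,\ell)$. Let $\cV$ be the space of functions in the range of $\Pi_\delta$ which are supported in the closed grid cubes contained in $\Omega$. It has finite dimension. Put
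\[
\cE_\cV(\sigma,\lambda)=\max_{\phi\in\cV}\Phi(\phi;\sigma,\lambda).
\]

\begin{lem}\label{lem:finite}
As a function of $\mathbf x=(-\log\sigma,-\log\sqrt\lambda)\in O$, the quantity $\cE_\cV$ is bounded, Lipschitz and definable. Moreover $\cE_n(\sigma,\lambda)\ge\cE_\cV(\sigma,\lambda)-o(1)$ as $n\to\infty$, uniformly in $(\sigma,\lambda)$.
\end{lem}

\begin{proof}
Since $G=G\circ D_\sigma$ on $\Omega$, completing squares gives $0\le\cE_\cV\le\norm G_A^2+\int p\ell^2$. So the maximizer $\phi$ satisfies the analogue of \eqref{eqn:dualbound}.

If $\log\sigma$ changes by a small amount $t$, then $\Phi(\phi;\sigma,\lambda)$ changes by $O(|t|)$, by \eqref{eqn:Qcompare}. Also
\[
\Phi(e^t\phi;\sigma,e^{2t}\lambda)-\Phi(\phi;\sigma,\lambda)=2(e^t-1)\int\phi\ell-(e^{2t}-1)\int\phi^2/p=O(|t|).
\]
These estimates are uniform, and prove the Lipschitz bound.

In a basis $(\phi_a)$ of $\cV$, the maximum is a rational function of $\lambda^{-1/2}$ and of the integrals
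\[
\iint\phi_a(x)\phi_b(x')K(AD_\sigma(x-x'))\,dx\,dx'.
\]
The functions $p$, $G$ and $\ell$ enter only through finitely many real coefficients. By the series for the Bessel function, $K(x)=K_1(|x|^2)+|x|^{2\gamma}K_2(|x|^2)$ with $K_1,K_2$ entire, except that the second term has an extra factor $\log|x|$ if $\gamma$ is an integer. The argument of $K$ stays bounded, $\gamma$ is rational, and the $\phi_a$ are semialgebraic. So the integrands are constructible, and hence so are the integrals. This proves definability.

For the last claim, use the maximizer $\phi$ as a test function for $\Phi_n$. It is bounded in $L^\infty$ because $\cV$ has finite dimension. It is supported in a fixed compact set which lies in $\Omega_n$ for large $n$, and on which $1/p_n\to1/p$ in $L^1$. Finally $\ell_n\to\ell$ uniformly on that set, and $Q_{A_nD_\sigma}=(1+o(1))Q_{AD_\sigma}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:selfsimilar}]
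The minimizers in \eqref{eqn:En} have bounded norms, so they are uniformly Lipschitz. Therefore
\[
|\cE_n(\sigma,\lambda)^{1/2}-\cE_n(\sigma',\lambda)^{1/2}|\le C\lambda^{-1/2}|\sigma-\sigma'|.
\]
Since $|\sigma_n-\sigma_n'|\le C\lambda_n$, we may replace $\sigma_n$ by $\sigma_n'$ on both sides of the claim. Write $D_n'=D_{\sigma_n'}$.

Let $\phi_n$ maximize $\Phi_n(\cdot\,;\sigma_n',\lambda_n)$. By \eqref{eqn:dualbound}, we may assume $\phi_n\rightharpoonup\phi_\infty$ in $L^2(V)$, where $\phi_\infty$ vanishes outside $\Omega$. For $\kappa<1$ put
\[
T\phi=\eta*\big(\kappa^{-d}\phi(\cdot/\kappa)\big),\qquad\tilde\phi_n=\Pi_\delta T\phi_n.
\]
We choose first $\kappa$ close to one, then $\eta$ with small support, and then $\delta$ small. Since $\kappa\bar\Omega$ is a compact subset of $\Omega$, we have $\tilde\phi_n\in\cV$ for large $n$. We compare $\Phi(\tilde\phi_n)$ with $\Phi_n(\phi_n)$ term by term.

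\begin{itemize}
\item Convolution with $\eta$ does not increase any $Q_B$. So \eqref{eqn:Qcompare}, \eqref{eqn:dualbound} and Lemma \ref{lem:discrete} give
\[
\lambda_n^{-1}Q_{AD_n'}(\tilde\phi_n)\le\lambda_n^{-1}Q_{A_nD_n'}(\phi_n)+C(1-\kappa)+C_\eta\delta^m+o(1).
\]

\item The functions $G$ and $T^*G=(\eta*G)(\kappa\,\cdot)$ depend only on $u$ in a large ball, so they are unchanged there by composition with $D_n'$. By \eqref{eqn:dualnorm}, \eqref{eqn:dualbound} and Lemma \ref{lem:discrete},
\[
\lambda_n^{-1/2}\Big|\int(\tilde\phi_n-\phi_n)G\Big|\le C\norm{T^*G-G}_\cH+C_\eta\delta^m .
\]

\item As $T$ is compact on functions with a fixed bounded support, $\tilde\phi_n\to\Pi_\delta T\phi_\infty$ strongly in $L^2$. This limit can be made arbitrarily close to $\phi_\infty$. On the other hand $\int\phi_n\ell_n\to\int\phi_\infty\ell$, and $\liminf\int\phi_n^2/p_n\ge\int\phi_\infty^2/p$. The latter follows from $\int\phi_n^2/p_n\ge2\int\phi_n\psi-\int p_n\psi^2$, by taking the limit and then the supremum over bounded $\psi$.
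\end{itemize}

Thus, given $c>0$, we can choose $\cV$ so that $\liminf\cE_\cV(\sigma_n',\lambda_n)\ge\cE_\infty-c$. We now apply Lemmas \ref{lem:finite} and \ref{lem:ominimal} with $\mathbf a=(\alpha,1)$, and obtain
\[
\cE_n(e^{t\alpha}\sigma_n',e^{2t}\lambda_n)\ge\cE_\cV(e^{t\alpha}\sigma_n',e^{2t}\lambda_n)-o(1)=\cE_\cV(\sigma_n',\lambda_n)-o(1).
\]
Letting $n\to\infty$ and then $c\to0$ proves the theorem.
\end{proof}

\subsection{Vanishing of the residual}

\begin{prop}\label{prop:residual}
We have $\beta=0$. Consequently $\int p_nR_n^2\to0$, and $\ell_n\to0$ locally uniformly.
\end{prop}

\begin{proof}
Fix a small $t>0$ and let $E_t=D_{e^{t\alpha}}$. Use $f_n\circ E_t^{-1}$ as a test function for $\cE_n(e^{t\alpha}\sigma_n,e^{2t}\lambda_n)$. Since $f_n$ is balanced for $A_n$, its squared norm is
\[
\norm{f_n}_{A_nE_t}^2\le\norm{f_n}_{A_n}^2+Ct^2.
\]
Its residual is $e^{-t}R_n+(1-e^{-t})\ell_n$. By Lemma \ref{lem:tilt},
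\[
\limsup_{n\to\infty}\cE_n(e^{t\alpha}\sigma_n,e^{2t}\lambda_n)\le\cE_\infty-(1-e^{-2t})\beta^2+Ct^2.
\]
Comparing with Theorem \ref{thm:selfsimilar} gives $(1-e^{-2t})\beta^2\le Ct^2$. Now let $t\to0$.
\end{proof}

\section{The limiting interpolation problem}\label{sect:limit}

Let $j$ be a multi-index in the $z$ variables with $|j|<s-k/2$. By Cauchy--Schwarz in the Fourier variable of $z$, the trace $\psi\mapsto\partial_z^j\psi(\cdot,z)$ is a bounded operator from $\cH$ to $L^2(\R^l)$, and is continuous in $z$ in the operator norm. We may assume that each of the ratios $\sigma_n^j/\sqrt{\lambda_n}$ converges in $[0,\infty]$. Put
\[
\Lambda=\{j:\ |j|<s-k/2,\ \sigma_n^j/\sqrt{\lambda_n}\to\infty\}.
\]
This set contains $j=0$. For an open set $Z'\subset\R^l$, define the closed subspace
\[
\cM(Z')=\{\psi\in\cH:\ \partial_z^j\psi(\cdot,0)=0\text{ on }Z'\text{ for all }j\in\Lambda\}.
\]
When $k=0$, this is the space of functions vanishing on $Z'$.

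\begin{prop}\label{prop:limit}
The sequence $f_n$ converges strongly to $f$. The limit is the element of least $\norm\cdot_A$-norm in $G+\cM(Z)$. It is nonzero, and balanced for $A$.
\end{prop}

\begin{proof}
Put $h_n=G-f_n$ and $h=G-f$. By Proposition \ref{prop:residual},
\begin{equation}\label{eqn:small}
\norm{h_n\circ D_n}_{L^2(\Omega_n)}=o(\sqrt{\lambda_n}),\qquad\norm{p_nR_n}_{L^2}=o(1).
\end{equation}
The Euler--Lagrange equation reads
\begin{equation}\label{eqn:EL}
(f_n,\psi)_{A_n}=\lambda_n^{-1/2}\int p_nR_n\,(\psi\circ D_n),\qquad\psi\in\cH.
\end{equation}

\begin{itemize}\item Step 1: $h\in\cM(Z)$.\end{itemize}

For $j\in\Lambda$ and $\psi\in C_c^\infty(\Omega)$, integration by parts and \eqref{eqn:small} give
\[
\sigma_n^j\int\psi\cdot(\partial_z^jh_n)\circ D_n=(-1)^{|j|}\int\partial_z^j\psi\cdot(h_n\circ D_n)=o(\sqrt{\lambda_n}).
\]
Divide by $\sigma_n^j$ and use the continuity of the traces, to get $\int\psi(y,z)\,\partial_z^jh(y,0)\,dy\,dz=0$. As $\psi$ is arbitrary, $\partial_z^jh(\cdot,0)=0$ on $Z$.

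\begin{itemize}\item Step 2: $f$ is orthogonal to $\cM(Z)$.\end{itemize}

By \eqref{eqn:EL}, the distribution $\rho(\psi)=(f,\psi)_A$ is supported in $\bar Z\times\{0\}$. A compactly supported distribution carried by $\{z=0\}$ is a finite sum of transverse derivatives \cite[Theorem 2.3.5]{Hor}. That is,
\[
\rho(\psi)=\sum_j\rho_j\big(\partial_z^j\psi(\cdot,0)\big)
\]
for smooth $\psi$, where the distributions $\rho_j$ are supported in $\bar Z$. The Fourier transform of $\rho$ is a polynomial in the variable dual to $z$, and is square integrable against $k_V$. So only terms with $|j|<s-k/2$ occur. Testing \eqref{eqn:EL} with a function equal to $c(y)z^j$ near $z=0$, we find
\[
j!\,\rho_j(c)=\lim_{n\to\infty}\frac{\sigma_n^j}{\sqrt{\lambda_n}}\int p_nR_n\,c(y)z^j.
\]
By \eqref{eqn:small}, this vanishes unless $j\in\Lambda$.

Now let $\psi\in\cM(Z)$. Mollify $\psi$ in $y$ at a scale much smaller than $1-\kappa$, and compose with $(y,z)\mapsto(\kappa y,z)$, to obtain $\psi_\kappa$. Transposing these operations gives
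\[
\rho(\psi_\kappa)=\sum_{j\in\Lambda}\int c_j(y)\,\partial_z^j\psi(y,0)\,dy,\qquad c_j\in C_c^\infty(Z).
\]
This identity holds for all $\psi\in\cH$ by density, and its right side vanishes for $\psi\in\cM(Z)$. Since $\psi_\kappa\to\psi$ in $\cH$ as $\kappa\uparrow1$, we get $\rho(\psi)=0$.

\begin{itemize}\item Step 3: Strong convergence.\end{itemize}

Steps 1 and 2 identify $f$ as the element of least norm. By \eqref{eqn:small} and \eqref{eqn:EL}, $(f_n,h_n)_{A_n}\to0$. Hence
\[
\norm{f_n}_{A_n}^2=(f_n,G)_{A_n}-(f_n,h_n)_{A_n}\to(f,G)_A=\norm f_A^2 .
\]
So the convergence is strong, and the balance condition passes to the limit. Finally $f\ne0$ by Lemma \ref{lem:tilt}.
\end{proof}

\section{Rigidity of the interpolation problem}\label{sect:rigidity}

For open $Z'\subset\R^l$, let $f[Z']$ be the element of least $\norm\cdot_A$-norm in $G+\cM(Z')$, and put $\cN(Z')=\norm{f[Z']}_A^2$. As before, $f=f[Z]$ and $h=G-f$.

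\begin{thm}\label{thm:rigidity}
(Rigidity) If $l>r$ and $f[Z]$ is balanced for $A$, then $f[Z]=0$.
\end{thm}

Assume $l>r$. The set $Z$ contains $0$, and is mapped into itself by $(u,v)\mapsto(u,0)$. In case (b) it is a product $Z_1\times Z_2$ in the variables $(u,v)$. In case (a) it is smooth and positively curved, because its support function is a restriction of that of $\Omega$ \cite[Section 2.5]{Schneider}.

The idea is that enlarging $Z$ costs energy to first order, unless $f$ is invariant under translations in $v$. Our basic tool is the theorem of Pythagoras:
\begin{equation}\label{eqn:pythagoras}
\cN(Z'')-\cN(Z')=\norm{f[Z'']-f[Z']}_A^2\qquad\text{whenever }Z'\subset Z''.
\end{equation}
Maps and vector fields on $\R^l$ will act on $V$ by leaving $z$ fixed.

\subsection{Variations of the domain}

\begin{lem}\label{lem:smooth}
Let $\xi$ be a vector field on $\R^l$ which is either linear, or smooth with compact support, and let $\Psi_t$ be its flow. Then $f[\Psi_tZ]\circ\Psi_t\in\cH$ and $\cN(\Psi_tZ)$ are $C^2$ functions of $t$.
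\end{lem}

\begin{proof}
The function $f[\Psi_tZ]\circ\Psi_t$ is the element of least norm in $G\circ\Psi_t+\cM(Z)$, with respect to the inner product $(\psi\circ\Psi_{-t},\psi'\circ\Psi_{-t})_A$. The subspace $\cM(Z)$ is now fixed, and $G\circ\Psi_t$ is $C^2$ in $\cH$ because $m\ge s+2$. It suffices to show that the inner product is smooth in $t$ in the operator norm, since the orthogonal projection to $\cM(Z)$ is then smooth as well.

For linear $\xi$ this follows from \eqref{eqn:normA}. Otherwise write $(\psi,\psi')_A=\int\psi'\mathcal L_0\psi$, where $\mathcal L_0$ is a Fourier multiplier of order $2s$. The $i$-th derivative of the inner product is $\int(\psi'\circ\Psi_{-t})\,\mathcal L_i(\psi\circ\Psi_{-t})$, where
\[
\mathcal L_{i+1}=[\xi,\mathcal L_i]+(\operatorname{div}\xi)\mathcal L_i .
\]
Each $\mathcal L_i$ is a pseudodifferential operator of order $2s$. So all derivatives are bounded forms on $\cH$, locally uniformly in $t$.
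\end{proof}

\begin{lem}\label{lem:flat}
Let $\xi$ be linear. Suppose the sets $\Psi_tZ$ increase with $t\in\R$, and $\cN(\Psi_tZ)\le\cN(Z)+o(t)$ as $t\downarrow0$.
\begin{enumerate}
\item The derivative $\xi f$ belongs to $\cH$.
\item If some $w=(0,v_0)\ne0$ satisfies $Z+(e^t-1)w\subset\Psi_tZ$ for small $t>0$, then $f=0$.
\end{enumerate}
\end{lem}

\begin{proof}
The $C^2$ function $\cN(\Psi_tZ)$ is non-decreasing, and its derivative vanishes at $t=0$. So its second derivative also vanishes there. By \eqref{eqn:pythagoras},
\begin{equation}\label{eqn:flat}
\cN(\Psi_tZ)-\cN(Z)=o(t^2),\qquad\norm{f[\Psi_tZ]-f}_A=o(|t|).
\end{equation}
Thus $f\circ\Psi_t=f[\Psi_tZ]\circ\Psi_t+o(|t|)$ is differentiable in $\cH$ at $t=0$. This proves the first claim.

For the second, put $w_t=(e^t-1)w$. Near $\bar Z\times\{0\}$ the function $G$ depends only on $u$, and the norm is translation invariant. Hence $f[Z+w_t]=f(\cdot-w_t)$ and $\cN(Z+w_t)=\cN(Z)$. Applying \eqref{eqn:pythagoras} to $Z+w_t\subset\Psi_tZ$ gives
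\[
\norm{f[\Psi_tZ]-f(\cdot-w_t)}_A=o(t).
\]
With \eqref{eqn:flat}, this shows $\norm{f-f(\cdot-w_t)}_A=o(t)$, so $\partial_wf=0$. Since $f\in L^2(V)$, we conclude $f=0$.
\end{proof}

\subsection{Gain of half a derivative}

If $Z$ is strictly convex, stretching the $v$ variables makes no room for a translation near $\partial Z\cap\{v=0\}$. We need to rule out that the first variation concentrates on this set. The next lemma does so, by passing from the stretch in $v$ to the dilation of all the $y$ variables.

\begin{lem}\label{lem:half}
In case (a), suppose $v\cdot\partial_vf\in\cH$. Then $\cN(e^tZ)\le\cN(Z)+o(t)$ as $t\downarrow0$.
\end{lem}

\begin{proof}
Let $\Gamma=\partial Z$, and use the polar coordinates $y=e^\tau\vartheta$ with $\vartheta\in\Gamma$. Take $\chi\in C_c^\infty(\R)$ equal to one near zero, and put $\varphi=\chi(\tau)h$. For functions supported in a fixed bounded range of $\tau$, the $\cH$-norm is equivalent to the $H^s$-norm of the cylinder $\R\times\Gamma\times\R^k$. We claim that
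\begin{equation}\label{eqn:half}
|\partial_\tau|^{1/2}\varphi\in H^s.
\end{equation}

\begin{itemize}\item Step 1: Tangential derivatives.\end{itemize}

Let $\Theta$ be a smooth vector field on $\Gamma$. After multiplication by a cutoff in $\tau$ which equals one on the support of $\chi$, it is a compactly supported field whose flow preserves $Z$. By Lemma \ref{lem:smooth}, $f\circ\Psi_t$ is $C^2$ in $\cH$. Hence $\Theta\varphi,\Theta^2\varphi\in H^s$. By polarization, and because commutators of vector fields are vector fields, $\Theta\Theta'\varphi\in H^s$ for all $\Theta,\Theta'$. In particular $\Delta_\Gamma\varphi\in H^s$.

\begin{itemize}\item Step 2: A degenerate normal derivative.\end{itemize}

Let $\mathbf n$ be the outer normal of $\Gamma$. In polar coordinates,
\[
v\cdot\partial_v=q(\vartheta)\,\partial_\tau+\Theta,\qquad q(\vartheta)=\frac{\langle\mathbf n,(0,v)\rangle}{\langle\mathbf n,\vartheta\rangle}\quad\text{at }\vartheta=(u,v),
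\]
for some vector field $\Theta$ on $\Gamma$. So the hypothesis and Step 1 give $q\,\partial_\tau\varphi\in H^s$. Since $(u,0)\in\bar Z$ and $Z$ is uniformly convex, $\langle\mathbf n,\vartheta-(u,0)\rangle\ge c|v|^2$. Thus $q\ge c\,\theta^2$, where $\theta$ is the restriction of the coordinate $v_1$ to $\Gamma$.

\begin{itemize}\item Step 3: An uncertainty inequality.\end{itemize}

At a point of $\Gamma$ with $\theta=0$, the normal cannot be parallel to the $v_1$-axis, because $\langle\mathbf n,\vartheta\rangle>0$. So $d\theta\ne0$ there, and some vector field $\Theta_0$ on $\Gamma$ satisfies $\Theta_0\theta=1$ near $\{\theta=0\}$. Write $1=\Theta_0\theta+O(|\theta|)$ and integrate by parts. For functions $b$ on $\Gamma$, with $\norm\cdot$ the norm of $L^2(\Gamma)$, this gives
\[
\norm b^2\le C\norm{\theta b}\norm b_{H^1(\Gamma)}.
\]
We also have $\norm{\theta b}^2\le\norm b\norm{\theta^2b}$ and $\norm b_{H^1}^2\le\norm b\norm{(1-\Delta_\Gamma)b}$. Combining these,
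\[
\norm b^2\le C\norm{qb}\norm{(1-\Delta_\Gamma)b}.
\]
Apply this to the Fourier transform $\tilde\varphi(\nu,\cdot,\zeta)$ of $\varphi$ in $(\tau,z)$. By Cauchy--Schwarz,
\[
\iint|\nu|(1+\nu^2+|\zeta|^2)^s\norm{\tilde\varphi}^2d\nu\,d\zeta\le C\norm{q\,\partial_\tau\varphi}_{H^s}\norm{(1-\Delta_\Gamma)\varphi}_{H^s}<\infty.
\]
If $\mu^2$ is an eigenvalue of $1-\Delta_\Gamma$, then $|\nu|\mu^{2s}\le|\nu|^{2s+1}+\mu^{2s+1}$. The first weight on the right is controlled by the last display, and the second by Step 1. This proves \eqref{eqn:half}.

\begin{itemize}\item Step 4: A test function.\end{itemize}

For small $t>0$ put $h_t=(1-\chi)h+\varphi(\tau-t,\vartheta,z)$. Then $h_t\in\cM(e^tZ)$. The multiplier $t^{-1}|e^{2\pi i\nu t}-1|^2$ is at most $C|\nu|$ and tends to zero pointwise. So \eqref{eqn:half} and dominated convergence give $\norm{h-h_t}_A^2=o(t)$. Since $h-h_t\in\cM(Z)$ is orthogonal to $f$,
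\[
\cN(e^tZ)\le\norm{G-h_t}_A^2=\norm f_A^2+\norm{h-h_t}_A^2=\cN(Z)+o(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigidity}]
Let $\Psi_t(u,v)=(u,e^tv)$. The sets $\Psi_tZ$ increase with $t$, because $Z$ is convex and contains its projection to $\{v=0\}$. Since $G$ depends only on $u$ near $\bar Z\times\{0\}$, the function $f\circ\Psi_{-t}$ lies in $G+\cM(\Psi_tZ)$ for small $t$. The balance condition gives
\[
\cN(\Psi_tZ)\le\norm f_{A\Psi_t}^2=\cN(Z)+O(t^2).
\]
So Lemma \ref{lem:flat} applies to $\xi=v\cdot\partial_v$. Choose a nonzero $w=(0,v_0)\in Z$.

In case (b), the convexity of $Z_2$ gives $Z+(e^t-1)w\subset\Psi_tZ$, and so $f=0$.

In case (a), the first part of Lemma \ref{lem:flat} gives $v\cdot\partial_vf\in\cH$. By Lemma \ref{lem:half}, we can then apply Lemma \ref{lem:flat} to the full dilation $y\mapsto e^ty$. By convexity $Z+(e^t-1)w\subset e^tZ$, and again $f=0$.
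\end{proof}

\section{Feature recovery}\label{sect:proofs}

\subsection{Stationary points and the gradient flow}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $P$ is injective on $W^\perp$, Lemma \ref{lem:apriori} gives the two-sided bound on $W^\perp$ for small $\lambda$, with $C$ independent of $\epsilon$.

Suppose the bound on $W$ fails. Then there are $\lambda_n\to0$ and stationary points $U_n$ with energy at most $M$, such that $U_n|_W$ has norm greater than $\epsilon$. In Lemma \ref{lem:normal} we must have $l>r$. Proposition \ref{prop:limit} says that $f[Z]$ is nonzero and balanced, which contradicts Theorem \ref{thm:rigidity}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:flow}]
Take $G\in\cH$ equal to $g\circ P$ on $\Omega$, and let $M=\norm G_{U_0}^2+1$. Then $\cE(U_0,\lambda)\le M-1$ for all $\lambda$. For small $\lambda$, the set
\[
\mathcal U=\{U:\cE(U,\lambda)\le M\}
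\]
is compact by Lemma \ref{lem:apriori}. Apply Theorem \ref{thm:main} with $\epsilon/2$, and double its constant $C$. The stationary points in $\mathcal U$ then have an open neighbourhood $\mathcal O$ on which \eqref{eqn:recovery} holds.

The gradient flow decreases $J$, so it stays in $\mathcal U$ and exists for all time. All its limit points are stationary. Hence it lies in $\mathcal O$ for all large $t$.

For the empirical flow we use \cite[Section 2.6]{LR}: almost surely, $J_N\to J$ and the empirical minimizers converge to $f_U$ in $\cH$, uniformly on compact sets of $U$. Lemma \ref{lem:variation} holds for the empirical measure, with the same proof. The integrand in \eqref{eqn:gradient} is continuous in $U$, and is bounded by $C(1+|Y|)$ on $\mathcal U$. So the embedding $\cH\subset C^1$ and the uniform law of large numbers give $\nabla J_N\to\nabla J$ uniformly on $\mathcal U$.

On $\partial\mathcal U$ we have $J\ge J(U_0,\lambda)+\lambda/2$, and on the compact set $\mathcal U\setminus\mathcal O$ the gradient of $J$ does not vanish. Thus for large $N$, the flow of $J_N$ cannot leave $\mathcal U$, and all stationary points of $J_N$ in $\mathcal U$ lie in $\mathcal O$. We conclude as before.
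\end{proof}

\subsection{Discussions}

\begin{enumerate}
\item At an invertible initialization, the population risk is already within $O(\lambda)$ of the Bayes risk. The whole change of representation takes place within this margin. In the limit it is governed by the RKHS norm, which charges for the extent of the data in every direction that $U$ retains, even if the target is constant in that direction.

\item The density enters the energy only through the residual term, which vanishes at stationary points by Proposition \ref{prop:residual}. This explains why the dependence in Example \ref{eg:fixed} becomes harmless for small $\lambda$, while the obstruction in Example \ref{eg:support} persists.

\item The proof is by compactness, and gives no explicit bound on $\lambda_0$, the training time or the sample size. It does not show that $U|_W$ is exactly zero for positive $\lambda$, or that the learned inner product on the relevant variables is unique. The rationality of $\gamma$ is used only in Lemma \ref{lem:finite}. We do not know whether (A3) can be dropped for convex $\Omega$.
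\end{enumerate}

\end{document}
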